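# Retraction Efficiency and the Order of Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kelly's effect accounting problem, a method that attends only to the set of data received finds the truth with at most $k$ retractions when $k$ effects are present, which is optimal. This paper asks whether order can still be ignored when the data are independent random draws, whose order carries no information. It cannot. Under a mild regularity condition, every consistent method that ignores order, including every consistent Bayesian or penalized likelihood method, has unbounded expected retractions over a single complexity class. A method that remembers its last answer comes arbitrarily close to the bound $k$. When data arrive in batches of non-decreasing sizes $b_1,b_2,\ldots$, it is shown that order can be ignored without loss of efficiency if and only if $\sum_j\sqrt{b_j}/(b_1+\cdots+b_j)$ converges. Two sharp constants are also obtained. Ignoring order costs $1/\delta$ retractions for a coin of small bias $\delta$, and the $\log n$ penalty of BIC is the critical one for keeping expected retractions finite in the simplest world.

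## 1 The Order Puzzle

Two scientists study the same independent, identically distributed observations, received in different orders. It seems that they should reach the same conclusion. The unordered sample is a sufficient statistic, and likelihoods, posterior probabilities, and information criteria are all functions of it.

Kelly's (2007) justification of Ockham's razor appears to agree. He measures the cost of inquiry, in part, by the number of times a conclusion is retracted. His basic efficient strategy conjectures exactly the effects seen so far, so it never needs to know what came first. He proposes, as the goal of the program, to extend the argument to statistical model selection. But can a statistical method that ignores order be efficient at all?

Sufficiency does not settle the matter. Shuffling the sample afresh before each application of a method preserves the chance of each answer at each stage. It therefore preserves expected errors, as well as Kelly's *retractions in chance*, which are drops in the chance of producing an answer. It need not preserve the number of times the scientist actually takes something back.

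Nor is the matter settled by later work on Ockham efficiency. Kelly and Mayo-Wilson (2010) treat expected retractions, but the randomness there belongs to the method and not to the data. Dembo and Peres (1994) and Genin and Kelly (2017) characterize solvability from random samples without bounding retractions. The progressive methods of Genin (2018) control drops in the chance of the true answer, a quantity that shuffling leaves unchanged.

There are suggestive results elsewhere. Cohen et al. (2018) show that switching costs make it optimal to leave an estimate alone until the evidence exits a band of inaction. Leike and Hutter (2014) study the oscillations of Bayesian credence and construct martingales that oscillate indefinitely. Insensitivity to order has been studied as a constraint on language learners (Lange and Zeugmann 1996) and, under the name of history independence, on data structures (Naor and Teague 2001, Hartline et al. 2005). None of this work bounds the retractions of arbitrary statistical methods that ignore order, and that question does not appear to have been raised.

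This paper answers it. A method that ignores order cannot tell the newest observation from the old ones. Since it must respond to the sample as a whole, it must respond a little to the newest observation, and these small responses have a divergent sum. Delivering the data in batches reduces the sum, and the exact point at which efficiency returns can be determined. The coin is treated first, and the general theorem follows.

## 2 Statistical Effects

Let $\Omega$ be a separable metric space, and let $K$ be a set of Borel probability measures on $\Omega$, called *worlds*. In world $P$, the observations $X_1,X_2,\ldots$ are independent with distribution $P$.

Let $E$ be a countable set of *potential effects*. Effect $x$ is present in the worlds of a proper subset $O_x$ of $K$ that is open in the weak topology on $K$. Openness is the statistical counterpart of verifiability (Genin and Kelly 2017). Assume that
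$$\epsilon(P)=\{x\in E:P\in O_x\}$$
is finite for each $P\in K$. Following Kelly, define the *answers*, the *complexity* of a world, and the *complexity classes* by
$$T_A=\{P:\epsilon(P)=A\},\qquad c(P)=|\epsilon(P)|,\qquad C(k)=\{P:c(P)=k\}.$$
The *question* $\Pi$ consists of the non-empty sets $T_A$.

A *schedule* is a non-decreasing sequence $b_1\le b_2\le\cdots$ of positive integers. At stage $j$ the scientist receives $b_j$ new observations, for a total of $n_j=b_1+\cdots+b_j$. On the *unit schedule*, $b_j=1$ for each $j$.

A *strategy* $\sigma$ is a sequence of measurable maps
$$\sigma_j(X_1,\ldots,X_{n_j},U)\in\Pi\cup\{?\}.$$
Here '?' is a refusal to answer, and $U$ is a random seed, independent of the data, with the same distribution in every world. The strategy is *deterministic* iff it ignores $U$. It is a *solution* iff, in each world $P$, the chance that $\sigma_j=T_{\epsilon(P)}$ tends to one.

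The chance of answer $T$ on a given sample is
$$f_j^T(y_1,\ldots,y_{n_j})=\Pr\big(\sigma_j(y_1,\ldots,y_{n_j},U)=T\big).$$
Say that $\sigma$ is *order-blind* iff each $f_j^T$ is a symmetric function of its arguments. This is a weak requirement. The strategy may keep records and may correlate its random choices across stages, so long as the chances of its current outputs do not depend on the order of the sample. Every strategy whose current output is determined by the stage and the current likelihood function is order-blind.

## 3 Retractions and Efficiency

Strategy $\sigma$ *retracts* at stage $j\ge2$ iff $\sigma_{j-1}\in\Pi$ and $\sigma_j\ne\sigma_{j-1}$. Let $\rho(\sigma,P)$ be the expected total number of retractions in world $P$. For non-empty $C(k)$, put
$$\rho(\sigma,k)=\sup_{P\in C(k)}\rho(\sigma,P).$$

Say that a class of strategies is *efficient* iff, for each $\eta>0$, it contains a solution $\sigma$ such that
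$$\rho(\sigma,k)\le\rho(\sigma',k)+\eta$$
for every solution $\sigma'$, in the class or not, and every non-empty $C(k)$. The allowance $\eta$ reflects sampling error. For example, a method that can detect a biased coin has some chance of calling a fair coin biased and having to retract.

Retractions control the movement of the functions $f_j^T$. If $\rho_T(\sigma,P)$ is the expected number of retractions of answer $T$, then
$$\sum_{j\ge2}\mathbb E_P\,|f_j^T-f_{j-1}^T|\le 2\rho_T(\sigma,P)+1.\tag{1}$$
For the indicator of $\sigma_j=T$ falls exactly when $T$ is retracted, and it rises at most once more often than it falls. Averaging over $U$ can only decrease the expected size of each step.

## 4 The Price of Ignoring Order

Let $P_\delta$, for $|\delta|\le1/4$, describe a coin whose chance of heads is $1/2+\delta$. The sole potential effect is that $\delta\ne0$. Use the unit schedule, code the outcomes as $\pm1$, and put $S_n=X_1+\cdots+X_n$. For $\kappa>0$, let $\sigma^\kappa$ be the order-blind strategy that affirms the effect when
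$$|S_n|>\sqrt{\kappa n\log n}$$
and denies it otherwise.

A single effect ought to cost a single retraction. For order-blind strategies, the cost is instead the reciprocal of the size of the effect.

**Proposition 1 (exact price for a coin)**

1. *Every order-blind solution $\sigma$ satisfies $\limsup_{\delta\downarrow0}\delta\,\rho(\sigma,P_\delta)\ge1$.*
2. *For each $\kappa>0$, strategy $\sigma^\kappa$ is a solution, and $\lim_{\delta\downarrow0}\delta\,\rho(\sigma^\kappa,P_\delta)=1$.*

**Proof.** (1) Let $T$ be either answer, and put $F_n^T(\delta)=\mathbb E_\delta f_n^T$. Let $D$ be the change in $f_n^T$ when the last toss is switched from tails to heads. The derivative of $F_n^T$ is the sum of the expected changes due to the individual tosses (Russo 1981). By symmetry, it equals $n\,\mathbb E_\delta D$.

Given the first $n-1$ tosses, $f_{n-1}^T$ is fixed, while $f_n^T$ takes two values that differ by $D$, each with chance at least $1/2-|\delta|$. Hence
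$$\mathbb E_\delta|f_n^T-f_{n-1}^T|\ge\Big(\frac12-|\delta|\Big)\frac{|(F_n^T)'(\delta)|}{n}.$$
Let $0<\theta<a\le1/4$. Apply inequality (1) to both answers and integrate, to obtain
$$\int_\theta^a\big(2\rho(\sigma,P_\delta)+2\big)\,d\delta\ge\Big(\frac12-a\Big)\sum_T\sum_{n=2}^N\frac{|F_n^T(a)-F_n^T(\theta)|}{n}.$$

Fix $a$, take $N=\lfloor\theta^{-2}/\log(1/\theta)\rfloor$, and let $\theta\downarrow0$. By Pinsker's inequality, $|F_n^T(\theta)-F_n^T(0)|\le\theta\sqrt{2n}$, which is $o(1)$ uniformly for $n\le N$. Since $\sigma$ is a solution, $|F_n^T(a)-F_n^T(0)|\to1$ as $n\to\infty$. So the double sum is at least $(2-o(1))\log N$, and
$$\int_\theta^a\rho(\sigma,P_\delta)\,d\delta\ge(1-2a-o(1))\log(1/\theta).$$
If $\delta\,\rho(\sigma,P_\delta)$ were at most some $r<1$ for all small $\delta$, this would fail for small $a$.

(2) Chebyshev's inequality shows that $\sigma^\kappa$ is a solution. Put $g(n)=\sqrt{\kappa n\log n}$. Disregard the finitely many $n$ for which $g(n)\le2$ or $g(n+1)-g(n)>1$.

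Let $w_n$ be the unique integer in $(g(n+1)-1,\;g(n+1)+1]$ with the parity of $n$. If $|S_n|\ne w_n$, the next toss cannot change the answer. If $|S_n|=w_n$, exactly one of its two outcomes does. It therefore suffices to show that
$$\sum_n\Pr\nolimits_\delta(|S_n|=w_n)=(2+o(1))/\delta .$$

Let $\phi$ be the standard normal density, and put $v=1-4\delta^2$. The local limit theorem for the binomial distribution states that
$$\Pr\nolimits_\delta(S_n=w)=\frac{2}{\sqrt{nv}}\,\phi\Big(\frac{w-2\delta n}{\sqrt{nv}}\Big)+O(1/n),$$
uniformly in $|\delta|\le1/4$ and in $w$ with the parity of $n$ (cf. Petrov 1975). Since $|w_n-g(n)|\le2$ and $\phi$ is Lipschitz,
$$\Pr\nolimits_\delta(S_n=\pm w_n)=\frac{2\phi(z_n^\pm)}{\sqrt{nv}}+O(1/n),\qquad z_n^\pm=\frac{2\delta\sqrt n\mp\sqrt{\kappa\log n}}{\sqrt v}.$$

Fix $\theta>0$. The terms with $n\le\theta^2/\delta^2$ contribute $O(\theta/\delta)$. For small $\delta$ and $n>\delta^{-3}$, one has $w_n\le\delta n$. By Hoeffding's inequality, those terms contribute at most $\sum_{n>\delta^{-3}}e^{-\delta^2n/2}=o(1)$.

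Over the remaining range, the error terms total $O(\log(1/\delta))$, and, uniformly,
$$z_{n+1}^\pm-z_n^\pm=(1+o(1))\,\delta/\sqrt n .$$
So each of the two main sums is $(2+o(1))/\delta$ times a Riemann sum for $\phi$ whose mesh tends to zero. The endpoints of the range of $z_n^+$ tend to $-\infty$ and $+\infty$, so that Riemann sum tends to one. Both endpoints of the range of $z_n^-$ tend to $+\infty$, so the other tends to zero. The total is $(2+O(\theta)+o(1))/\delta$, and $\theta$ is arbitrary. $\dashv$

## 5 The Price in the Simplest World

The preceding cost arises when a small effect is present. There is also a cost when no effect is present, and it singles out a familiar constant.

Let $P_0$ be a distribution on the real line with mean zero and variance one, such that $\psi(t)=\log\mathbb E_0e^{tX_1}$ is finite on a neighborhood of $[-t_0,t_0]$, where $t_0>0$. Let $K$ consist of the distributions
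$$dP_t(y)=e^{ty-\psi(t)}\,dP_0(y),\qquad |t|\le t_0,$$
and let the sole potential effect be that $t\ne0$. Retain the unit schedule and the strategies $\sigma^\kappa$. When $P_0$ is normal, this is the problem of testing whether a normal mean is zero, and $\sigma^1$ is exactly the Bayesian information criterion, BIC (Schwarz 1978).

Let $\beta_n(\sigma,\kappa)$ be the chance that $\sigma$ affirms the effect at stage $n$ when $t=\sqrt{\kappa\log n/n}$.

**Proposition 2 (the BIC penalty is critical)**

1. *Let $0<\kappa<1$. If $\sigma$ is an order-blind solution with $\rho(\sigma,P_0)<\infty$, then $\frac1N\sum_{n\le N}\beta_n(\sigma,\kappa)\to0$.*
2. *Let $\kappa>1$. Then some order-blind solution has $\rho(\sigma,P_0)<\infty$ and $\beta_n(\sigma,\kappa)\to1$.*
3. *Some solution that is not order-blind has $\rho(\sigma,P_0)<\infty$ and $\beta_n(\sigma,\kappa)\to1$ for every $\kappa>0$.*

(The finitely many $n$ for which $t>t_0$ are omitted.)

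**Proof.** Choose $L=O(\log n)$ so that $\mathbb E_0\big[(|X_1|+1)\mathbf 1\{|X_1|>L\}\big]\le n^{-2}$.

(1) Let $f_n$ be the chance of affirming the effect, given the sample, and put $q_n=\mathbb E_0|f_n-f_{n-1}|$. By inequality (1), $\sum q_n<\infty$. Fix $\kappa<\kappa'<1$ and put
$$t=\sqrt{\kappa\log n/n},\qquad\Lambda=e^{tS_n-n\psi(t)},\qquad M=n^{\kappa'/2},\qquad h=\min(\Lambda,M).$$
In $P_t$, the variable $\log\Lambda$ has mean $(\kappa/2+o(1))\log n$ and variance $O(\log n)$. So $\Pr_t(\Lambda>M)\to0$, and therefore $\mathbb E_0[f_nh]\ge\beta_n-o(1)$. Since $\mathbb E_0h\le1$ and $\mathbb E_0f_n\to0$,
$$\beta_n\le\operatorname{Cov}_0(f_n,h)+o(1).$$

Write $D_i$ for the operator $\mathbb E_0[\,\cdot\mid X_1,\ldots,X_i]-\mathbb E_0[\,\cdot\mid X_1,\ldots,X_{i-1}]$. The covariance equals $\sum_i\mathbb E_0[D_if_n\,D_ih]$. As a function of $S_n$, $h$ has Lipschitz constant $tM$, so $|D_ih|\le tM(|X_i|+1)$. Also $|D_if_n|\le1$, and
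$$\mathbb E_0|D_if_n|\le\mathbb E_0\big|f_n-\mathbb E_0[f_n\mid X_l,\,l\ne i]\big|=\mathbb E_0\big|f_n-\mathbb E_0[f_n\mid X_l,\,l<n]\big|\le2q_n,$$
where the equality is by symmetry. Hence, for some $a\in(0,1)$,
$$\beta_n\le ntM\big(2(L+1)q_n+n^{-2}\big)+o(1)\le n^aq_n+o(1).$$
The average over $n\le N$ is at most $N^{a-1}\sum q_n+o(1)$, which tends to zero.

(2) Take $\sigma^{\kappa'}$ with $1<\kappa'<\kappa$, and put $g(n)=\sqrt{\kappa'n\log n}$. Chebyshev's inequality shows that this is a solution and that $\beta_n(\sigma^{\kappa'},\kappa)\to1$.

For large $n$, a retraction at stage $n+1$ requires that $|X_{n+1}|>L$, or that $S_n$ lie within $L+1$ of $g(n)$ or of $-g(n)$. The first event has chance at most $n^{-2}$ in $P_0$. For the second, put $t=g(n)/n$. On that event,
$$e^{tS_n-n\psi(t)}=(1+o(1))\,n^{\kappa'/2}.$$
Its chance in $P_t$ is $O((L+1)/\sqrt n)$ by the Berry–Esseen theorem. So its chance in $P_0$ is $O(n^{-(1+\kappa')/2}\log n)$, which is summable. The third event is handled with $-t$.

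(3) At stage $n\ge16$, let $m$ be the largest power of two not exceeding $n$. Affirm the effect if $|S_m|>\sqrt{3m\log\log m}$, and deny it otherwise. In $P_0$, the Chernoff bound gives affirmation a chance of $O((\log m)^{-3/2})$, which is summable over powers of two. Each $m$ at which the effect is affirmed accounts for at most two retractions. Since $m\ge n/2$, the remaining claims follow from Chebyshev's inequality. $\dashv$

Kelly objects that the Bayesian derivation of BIC assumes a prior bias toward simplicity. Proposition 2 recovers the leading term of the one-parameter BIC penalty with no prior. It is the least penalty at which one can ignore order and still expect finitely many retractions in the simplest world. Part 3, which uses the classical idea behind tests of power one (Robbins 1970), shows that the constant is owed entirely to order-blindness.

BIC itself falls just on the wrong side of the line. For normal data and large $n$, it retracts whenever $\sqrt{n\log n}-1<S_n\le\sqrt{n\log n}$ and $X_{n+1}>2$. The density of $S_n$ on that interval is at least $1/(n\sqrt{2\pi})$, so $\rho(\sigma^1,P_0)=\infty$.

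## 6 Two Regularity Assumptions

Return now to the general setting of section 2. The first assumption says that effects can be arbitrarily hard to see. It serves only to identify the best achievable bound.

**Axiom 1 (subtlety)** *If $C(k+1)$ is non-empty, then so is $C(k)$, and each world in $C(k)$ is a limit in total variation of worlds in $C(k+1)$.*

The second says that somewhere in $K$, a change of answer can be brought about smoothly.

**Axiom 2 (smooth onset)** *There are worlds $P_t\in K$, for $0\le t\le1$, and sets $A\ne B$ such that:*

1. *$\epsilon(P_0)=A$, and $\epsilon(P_t)=B$ for each $t>0$;*
2. *the $P_t$ have jointly measurable densities $p_t(y)$ with respect to a $\sigma$-finite measure, continuously differentiable in $t$, with $\partial_tp_t=s_tp_t$;*
3. *for some $\gamma>0$, the score $s_t$ satisfies $\mathbb E_t\exp(|s_t(X_1)|/\gamma)\le2$ for each $t$.*

Both axioms hold in the preceding examples. They also hold in the statistical version of Kelly's curve-fitting problem. Let an observation be $(Z,h(Z)+N)$, where $Z$ is uniform on $[0,1]$, $N$ is independent standard normal noise, and $h$ is an unknown polynomial. Let effect $i\ge1$ be that $h$ has degree at least $i$. The worlds lacking effect $i$ form a closed set, because a weakly convergent sequence of them is tight and so has bounded coefficients. Adding a small multiple of the next monomial verifies axiom 1. The worlds with $h(z)=tz$ have score $ZN$ and verify axiom 2.

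## 7 The General Argument

The $j$th batch contributes a fluctuation of order $\sqrt{b_j}/n_j$ to a sample average. Accordingly, define the *length* of the schedule to be
$$\ell=\sum_{j=1}^\infty\frac{\sqrt{b_j}}{n_j}.$$
Every schedule with bounded batches has infinite length. The schedule $b_j=\lceil(\log(j+1))^a\rceil$, with $a>0$, has finite length iff $a>2$.

The propositions of this section are proved in the appendix. The first adapts Kelly's forcing argument to random samples.

**Proposition 3 (the benchmark)** *Assume axiom 1. Then $\rho(\sigma,k)\ge k$ for each solution $\sigma$ and each non-empty $C(k)$.*

When the length is finite, the benchmark can be approached in all complexity classes at once, without attending to order. Neither axiom is needed.

**Proposition 4 (finite length suffices)** *Suppose that $\ell<\infty$, and let $\eta>0$. Then there is a deterministic, order-blind solution $\sigma$ such that, in each world $P$, $\sigma$ converges to the true answer almost surely and*
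$$\rho(\sigma,P)\le c(P)+\eta.$$

A scientist who remembers her last answer can impose a schedule of finite length on herself. The device of deciding only at sparse sample sizes is an old one (cf. Cover 1973).

**Corollary 1 (remembering the last answer suffices)** *On every schedule, and for each $\eta>0$, there is a solution with $\rho(\sigma,P)\le c(P)+\eta$ for all $P$, whose output depends only on the unordered sample and on its own previous output.*

**Proof.** Select an infinite sequence of stages along which the sample size at least doubles. The merged batches have non-decreasing sizes and form a schedule of finite length. Apply proposition 4 at the selected stages. At other stages repeat the previous output, beginning with '?'. $\dashv$

The main result is that no order-blind strategy can imitate this device, however it randomizes and whichever features of the sample it uses.

**Proposition 5 (finite length is necessary)** *Assume axiom 2, and suppose that $\ell=\infty$. Then every order-blind solution $\sigma$ satisfies*
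$$\int_0^\delta\rho(\sigma,P_t)\,dt=\infty\qquad\text{for each }\delta\in(0,1].$$
*In particular, $\rho(\sigma,|B|)=\infty$.*

**Corollary 2 (characterization of order-blind efficiency)** *Assume axioms 1 and 2. Then the following are equivalent:*

1. *the schedule has finite length;*
2. *the class of deterministic, order-blind strategies is efficient;*
3. *the class of all order-blind strategies is efficient;*
4. *some order-blind solution has $\rho(\sigma,k)<\infty$ for each non-empty $C(k)$.*

**Proof.** Propositions 3 and 4 show that (1) implies (2), which plainly implies (3). Corollary 1 supplies a competitor with finite bounds, so (3) implies (4). Proposition 5 shows that (4) implies (1). $\dashv$

So there is no intermediate case. The worst-case cost of ignoring order is either arbitrarily small or infinite, and the dividing line is the same for coins, normal means, and polynomial laws.

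The failure is not confined to the worst case. By proposition 5, anyone whose prior over $t$ has a density bounded away from zero on some interval $(0,\delta)$ expects infinitely many retractions from every order-blind solution.

Nor does it help to report degrees of belief in place of answers. The proof applies to arbitrary symmetric functions with values in $[0,1]$ (lemma 5), including the posterior probability of $T_A$. If that posterior is consistent, its expected total movement is not integrable in $t$. This is compatible with the martingale bounds discussed by Leike and Hutter (2014), which limit only swings of a fixed size.

Finally, the exponential tail in axiom 2 cannot be relaxed to any stretched exponential tail. Let $Z$ be standard exponential, let $a>0$, and let $P_t$ be the distribution of $Z^{-1/a}-t$, for $0\le t\le1$. Let the effect be that $t>0$. The densities are smooth in $t$, and the score is $aZ^{1+1/a}-(a+1)Z^{1/a}$. So for large $\gamma$,
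$$\mathbb E_t\exp\big(|s_t/\gamma|^{a/(a+1)}\big)\le2,$$
and the exponent $a/(a+1)$ can be arbitrarily close to one. Yet the order-blind strategy that affirms the effect just when some observation is negative is a solution, and it retracts at most once. In this example a single observation proves that the effect is present, as in Kelly's original problem.

## 8 Conclusion

Kelly's bound of one retraction per effect survives the passage to random samples, up to an arbitrarily small allowance. The order-blindness of his basic strategy survives only if data arrive in sufficiently large batches. In regular problems,
$$\text{order-blind efficiency}\iff\sum_j\frac{\sqrt{b_j}}{n_j}<\infty .$$
When observations are reviewed one at a time, two scientists who follow the same efficient, deterministic method must sometimes disagree merely because they received the same observations in different orders. The order tells them nothing about the world, but it determines what each has already said, and so what each stands to retract.

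Several questions are left open. (1) Batch sizes are assumed not to decrease, and both directions of corollary 2 use that assumption. The criterion for arbitrary schedules may depend on the tails of the score.

(2) Proposition 1 gives the exact price for a coin. For normal data, proposition 5 shows that the price is not integrable, but its exact order has not been determined.

(3) Kelly also charges for the lateness of retractions. Proposition 2 gives one sharp trade-off between retractions and speed of detection, but the general results concern the number of retractions alone.

## 10 Appendix: Proofs of Propositions

**Proof of proposition 3.** Let $\eta>0$. Choose $Q_0\in C(0)$ and a stage $j_0$ at which $\sigma$ produces $T_{\epsilon(Q_0)}$ with chance greater than $1-\eta$ in $Q_0$.

Suppose that $i<k$, and that worlds $Q_l\in C(l)$ for $l\le i$ and stages $j_0<\cdots<j_i$ have been chosen so that
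$$\Pr\nolimits_{Q_i}\big(\sigma_{j_l}=T_{\epsilon(Q_l)}\big)>1-\eta\qquad\text{for each }l\le i.$$
These inequalities concern finitely many observations. By axiom 1, they persist in some $Q_{i+1}\in C(i+1)$ sufficiently close to $Q_i$. Since $\sigma$ is a solution, there is $j_{i+1}>j_i$ at which the next inequality holds as well.

In $Q_k$, the strategy produces $k+1$ distinct answers with chance at least $1-(k+1)\eta$. So $\rho(\sigma,k)\ge k(1-(k+1)\eta)$, and $\eta$ is arbitrary. $\dashv$

**Proof of proposition 4.** Since $\Omega$ is separable and metric, there are continuous functions $h_1,h_2,\ldots:\Omega\to[0,1]$ whose integrals generate the weak topology on probability measures (Parthasarathy 1967, section II.6). Map $\Omega$ into the Hilbert space of square-summable sequences by
$$\Phi(y)=(2^{-i-1}h_i(y))_{i\ge1},$$
so that $\|\Phi\|\le1/2$. Put
$$\mu(P)=\mathbb E_P\Phi(X_1),\qquad m_j=\frac1{n_j}\sum_{i\le n_j}\Phi(X_i).$$
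Let $d_x(z)$ be the distance from $z$ to $\{\mu(Q):Q\in K- O_x\}$. Then $d_x$ is 1-Lipschitz and $d_x(m_j)\le1$. Since $O_x$ is open, a world $P$ has effect $x$ iff $d_x(\mu(P))>0$.

Define
$$r_j=\sum_{i>j}\frac{\sqrt{b_i}}{n_i}+b_j^{-1/4}+n_j^{-1/4},\qquad\alpha(\lambda)=\sum_{n\ge1}2\exp\big(-\lambda^2\sqrt n/32\big).$$
Finite length implies that $b_j\to\infty$, so $r_j$ decreases to zero. Also $\alpha(\lambda)\to0$ as $\lambda\to\infty$. Choose $\lambda_x>0$ for each $x\in E$ so that
$$\sum_{x\in E}\alpha(\lambda_x)\le\min(1/2,\ \eta/12).$$

Say that $x$ is *announced* at stage $j$ iff
$$d_x(m_j)>\lambda_xr_j.$$
Only finitely many $\lambda_x$ lie below any given bound, so the set $A_j$ of announced effects is finite. Let $\sigma_j=T_{A_j}$ if $T_{A_j}$ is non-empty, and let $\sigma_j={}$'?' otherwise. This strategy is deterministic and order-blind.

Fix $P$ and $x$. Write $\lambda=\lambda_x$ and $\alpha=\alpha(\lambda_x)$, and let $G_j,H_j$ be the events of lemma 1. Call $i$ an *onset* iff $x$ is announced at $i$ and either $i=1$ or $x$ is not announced at $i-1$. Call $j$ a *withdrawal* iff $x$ is announced at $j-1$ but not at $j$.

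Pair each withdrawal $j$ with the latest onset $i<j$. This pairing is one-to-one. If none of $G_i,G_j,H_i$ occurred, then lemma 1 would give
$$d_x(m_j)\ge d_x(m_i)-\lambda(r_i-r_j)>\lambda r_j,$$
so that $j$ would not be a withdrawal. Hence the number $W_J$ of withdrawals by stage $J$ satisfies
$$W_J\le2\sum_j\mathbf 1_{G_j}+\sum_{i\le J}\mathbf 1\{i\text{ is an onset}\}\,\mathbf 1_{H_i}.$$
The event $H_i$ is independent of whether $i$ is an onset, and there are at most $W_J+1$ onsets by stage $J$. So
$$\mathbb E_PW_J\le2\alpha+\alpha(\mathbb E_PW_J+1).$$
Since $W_J\le J$ and $\alpha\le1/2$, it follows that $\mathbb E_PW_J\le6\alpha$. Letting $J\to\infty$, the expected total number of withdrawals of $x$ is at most $6\alpha(\lambda_x)$.

If $x\notin\epsilon(P)$, then $d_x(m_j)\le\|m_j-\mu(P)\|$, so $x$ is announced at $j$ only if $G_j$ occurs. The expected number of false announcements, over all stages and all effects, is therefore at most $\sum_x\alpha(\lambda_x)$. So almost surely there are only finitely many. By lemma 1.1 and the Borel–Cantelli lemma, $m_j\to\mu(P)$ almost surely. So each of the finitely many effects in $\epsilon(P)$ is announced from some stage onward. Thus $\sigma$ converges almost surely to the true answer.

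Each retraction requires an onset or a withdrawal of some effect. Almost surely, an absent effect has as many onsets as withdrawals, and a present effect has one more. Hence
$$\rho(\sigma,P)\le c(P)+12\sum_x\alpha(\lambda_x)\le c(P)+\eta.\qquad\dashv$$

**Proof of proposition 5.** Put $f_j=f_j^{T_A}$. These functions are symmetric. Since $\sigma$ is a solution, $\mathbb E_0f_j\to1$ and $\mathbb E_\delta f_j\to0$. By lemma 5 and inequality (1),
$$\int_0^\delta\big(2\rho(\sigma,P_t)+1\big)\,dt=\infty.$$
The worlds $P_t$ with $t>0$ all belong to $C(|B|)$, so $\rho(\sigma,|B|)=\infty$. $\dashv$

## 11 Appendix: Lemmas

The first lemma says that, apart from rare events, the thresholds in proposition 4 fall faster than the sample average moves.

**Lemma 1 (receding thresholds)** *In the notation of the proof of proposition 4, fix a world $P$ and $\lambda>0$. There are events $G_j,H_j$ such that:*

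1. *$G_j$ is the event $\|m_j-\mu(P)\|>\lambda n_j^{-1/4}/4$, and $\sum_j\Pr(G_j)\le\alpha(\lambda)$;*
2. *$H_i$ is independent of the first $n_i$ observations, and $\Pr(H_i)\le\alpha(\lambda)$;*
3. *if $i<j$ and none of $G_i,G_j,H_i$ occurs, then $\|m_j-m_i\|\le\lambda(r_i-r_j)$.*

**Proof.** A sum of $n$ independent, mean-zero random vectors of norm at most one in a separable Hilbert space has norm at least $r$ with chance at most $2\exp(-r^2/(2n))$ (Pinelis 1994, theorem 3.5). Write $\mu=\mu(P)$, and apply this to
$$V_j=\sum_{l\le n_j}(\Phi(X_l)-\mu).$$
It yields $\Pr(G_j)\le2\exp(-\lambda^2\sqrt{n_j}/32)$, which proves (1).

Let $H_i$ be the event that, for some $j>i$ with $b_j\le16b_i$,
$$\|V_j-V_i\|>\lambda(j-i)\sqrt{b_i}.$$
For such $j$, the difference $V_j-V_i$ has at most $16(j-i)b_i$ terms. So
$$\Pr(H_i)\le\sum_{k\ge1}2\exp(-\lambda^2k/32)\le\alpha(\lambda),$$
which proves (2). For (3), note that each of the three terms of $r_j$ is non-increasing in $j$.

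Case: $b_j>16b_i$. Since $G_i$ and $G_j$ fail and $b_i\le n_i$,
$$\|m_j-m_i\|\le\tfrac12\lambda n_i^{-1/4}\le\tfrac12\lambda b_i^{-1/4}\le\lambda\big(b_i^{-1/4}-b_j^{-1/4}\big).$$

Case: $b_j\le16b_i$. Write
$$m_j-m_i=\frac{V_j-V_i}{n_j}-\Big(1-\frac{n_i}{n_j}\Big)(m_i-\mu).$$
Since $H_i$ fails and batch sizes do not decrease, the first term has norm at most $\lambda\sum_{i<l\le j}\sqrt{b_l}/n_l$. Since $G_i$ fails and $1-y^4\le4(1-y)$ for $y=(n_i/n_j)^{1/4}$, the second has norm at most $\lambda(n_i^{-1/4}-n_j^{-1/4})$. $\dashv$

The next lemma is the source of the lower bound. If a symmetric function barely responds to the latest batch, then its linear part is small. The proof uses the orthogonal decomposition of Hoeffding (1948). The idea of isolating the linear part by a signed combination of averaging operators is borrowed from work on the Rademacher projection (cf. Pisier 1989).

**Lemma 2 (response to the latest batch)** *Let $X_1,\ldots,X_n$ be independent and identically distributed, and let $1\le b<n$. Let $f$ be a symmetric function of all $n$ variables and let $f'$ be a function of the first $n-b$, both measurable with values in $[0,1]$. Put $u(y)=\mathbb E f(y,X_2,\ldots,X_n)-\mathbb Ef$. Then*
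$$\mathbb E\Big|\sum_{i=1}^bu(X_i)\Big|\le8\,\mathbb E|f-f'|+(b/n)^{3/2}.$$

**Proof.** Write $f=\sum_{S\subseteq\{1,\ldots,n\}}f_S$, where $f_S$ depends only on the variables in $S$ and has mean zero in each of them when the others are held fixed. The $f_S$ are orthogonal, and $f_{\{i\}}=u(X_i)$.

Let $I$ be the set of the last $b$ indices, and put
$$g=\mathbb E[f\mid X_i,\ i\in I]=\sum_{k=0}^bg_k,\qquad g_k=\sum_{S\subseteq I,\ |S|=k}f_S.$$
Since $f'$ is independent of the variables in $I$, Jensen's inequality gives
$$\|g-\mathbb Ef'\|_1\le\mathbb E|f-f'|.$$
By symmetry, $\|f_S\|_2$ depends only on $|S|$. Hence
$$\|g_k\|_2^2=\frac{\binom bk}{\binom nk}\sum_{|S|=k}\|f_S\|_2^2\le\Big(\frac bn\Big)^k\sum_{|S|=k}\|f_S\|_2^2,$$
and so $\sum_{k\ge3}\|g_k\|_2^2\le(b/n)^3$.

Let $\mathcal N$ be the average, over all subsets $I'$ of $I$, of conditional expectation given the variables in $I'$. It is a contraction of $L^1$, and $\mathcal Ng_k=2^{-k}g_k$. The operator
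$$\mathcal M=4\mathcal N-\mathrm{Id}-3\mathbb E$$
therefore has norm at most 8 on $L^1$. It annihilates constants and $g_2$, fixes $g_1$, and multiplies each $g_k$ with $k\ge3$ by a number in $[-1,0]$. So
$$\mathcal M(g-\mathbb Ef')=g_1+R,\qquad\text{where }\|R\|_1\le\|R\|_2\le(b/n)^{3/2}.$$
Thus $\|g_1\|_1\le8\,\mathbb E|f-f'|+(b/n)^{3/2}$. Finally, $g_1$ has the distribution of $\sum_{i\le b}u(X_i)$. $\dashv$

**Lemma 3 (sums and correlations)** *Let $X_1,\ldots,X_b$ be independent and identically distributed. Let $u$ and $s$ be bounded, measurable functions with $\mathbb Eu(X_1)=0$ and $|s|\le L$, where $L>0$. Then*
$$\mathbb E\Big|\sum_{i=1}^bu(X_i)\Big|\ge\frac{b\,\mathbb E|u(X_1)s(X_1)|}{4\sqrt{L^2+b\,\mathbb Es(X_1)^2}}.$$

**Proof.** Write $u_i=u(X_i)$ and $s_i=s(X_i)$. Since the $u_i$ are independent with mean zero, attaching independent random signs to them at most doubles $\mathbb E|\sum u_i|$. By Khintchine's inequality, the average of $|\sum\pm u_i|$ over the signs is at least $\frac12(\sum u_i^2)^{1/2}$. So
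$$\mathbb E\Big|\sum u_i\Big|\ge\frac14\,\mathbb E\Big(\sum u_i^2\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality and the bound $s_i^2\le L^2$,
$$\Big(\sum_iu_i^2\Big)^{1/2}\ge\sum_i\frac{|u_is_i|}{\big(L^2+\sum_{l\ne i}s_l^2\big)^{1/2}}.$$
In each summand, the numerator and denominator are independent. Take expectations and apply Jensen's inequality to the convex function $y\mapsto y^{-1/2}$. $\dashv$

Unbounded scores must be truncated before lemma 3 applies, which introduces a logarithm. The next lemma shows that this does not affect divergence.

**Lemma 4 (truncated length)** *If the schedule has infinite length, then $\sum_ja_j=\infty$, where*
$$a_j=\frac{b_j}{n_j\sqrt{b_j+\log^2n_j}}.$$

**Proof.** If $b_j\ge\log^2n_j$ for all large $j$, then $a_j\ge\sqrt{b_j}/(\sqrt2\,n_j)$ for those $j$, and the claim follows.

Otherwise there are arbitrarily large $J$ with $b_J<\log^2n_J$. Given such a $J$, let $i$ be the last index with $n_i\le\sqrt{n_J}$. If $J$ is large and $i<j\le J$, then
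$$b_j\le b_J<\log^2n_J\le n_j/2.$$
Hence $b_j/n_j\ge\frac12\log(n_j/n_{j-1})$ and $b_j+\log^2n_j\le2\log^2n_J$. So
$$\sum_{i<j\le J}a_j\ge\frac{\log(n_J/n_i)}{2\sqrt2\,\log n_J}\ge\frac1{4\sqrt2}.$$
Since $i\to\infty$ with $J$, the tails of the series do not tend to zero. $\dashv$

**Lemma 5 (infinite movement)** *Let the worlds $P_t$ satisfy parts 2 and 3 of axiom 2, let the schedule have infinite length, and let $0<\delta\le1$. Let $f_j$ be a symmetric, measurable function of the first $n_j$ observations with values in $[0,1]$. If $\mathbb E_0f_j\to1$ and $\mathbb E_\delta f_j\to0$, then*
$$\sum_{j\ge2}\int_0^\delta\mathbb E_t|f_j-f_{j-1}|\,dt=\infty.$$

**Proof.** Fix $j\ge2$, and write $n=n_j$, $b=b_j$, and $q_j(t)=\mathbb E_t|f_j-f_{j-1}|$. Since $e^y\ge1+y^2/2$ for $y\ge0$, axiom 2 gives $\mathbb E_ts_t^2\le2\gamma^2$. Differentiate the product density in $t$, and apply Fubini's theorem and symmetry, to obtain
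$$\mathbb E_\delta f_j-\mathbb E_0f_j=\int_0^\delta\mathbb E_t\Big[f_j\sum_{i\le n}s_t(X_i)\Big]dt=n\int_0^\delta\mathbb E_t[f_j\,s_t(X_1)]\,dt.$$
The same identity for the constant function one, with arbitrary upper limit, shows that $\mathbb E_ts_t=0$ for almost every $t$. So if $u_t$ is the function of lemma 2 for $f_j$ in world $P_t$, then
$$|\mathbb E_\delta f_j-\mathbb E_0f_j|\le n\int_0^\delta\mathbb E_t|u_ts_t|\,dt.$$

Put $L=4\gamma\log n$ and $\tilde s_t=s_t\mathbf 1\{|s_t|\le L\}$. By Markov's inequality, $\Pr_t(|s_t|>L)\le2n^{-4}$. Since $|u_t|\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_t|u_t(s_t-\tilde s_t)|\le2\gamma n^{-2}.$$
Also $L^2+b\,\mathbb E_t\tilde s_t^2\le16\gamma^2(b+\log^2n)$. So lemmas 2 and 3 yield
$$n\,\mathbb E_t|u_t\tilde s_t|\le\frac{16\gamma}{a_j}\Big(8q_j(t)+(b/n)^{3/2}\Big),$$
with $a_j$ as in lemma 4. Combining these bounds,
$$|\mathbb E_\delta f_j-\mathbb E_0f_j|\le\frac{16\gamma}{a_j}\Big(8\int_0^\delta q_j(t)\,dt+(b_j/n_j)^{3/2}\Big)+\frac{2\gamma}{n_j}.$$
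The left side tends to one. Hence, for all large $j$,
$$8\int_0^\delta q_j(t)\,dt\ge\frac{a_j}{32\gamma}-\Big(\frac{b_j}{n_j}\Big)^{3/2}.\tag{2}$$

Call stage $j$ *small* iff $b_j\le n_j^{1/3}$. Over the stages that are not small,
$$\sum a_j\le\sum_jb_jn_j^{-7/6}\le\sum_{n\ge1}n^{-7/6}<\infty.$$
So by lemma 4, $\sum a_j$ diverges over the small stages. Along those stages,
$$\frac{(b_j/n_j)^{3/2}}{a_j}=\sqrt{\frac{b_j(b_j+\log^2n_j)}{n_j}}\longrightarrow0.$$
The right side of (2) is therefore at least $a_j/(64\gamma)$ at all but finitely many small stages. Summing over them completes the proof. $\dashv$
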